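\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rate-distortion Theory on Noncompact Alphabets: A Direct Proof of Tightness for Coercive Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the coercive existence theorem of Zou, Fan, Gao and Wang for optimal reconstruction distributions. The theorem concerns the output-law functional at a positive Lagrange multiplier, for a distortion with compact sublevel sets in a locally compact Polish reproduction alphabet. If the infimum is finite, then minimizing sequences are tight and their weak cluster points are minimizers. We obtain tightness from one pointwise inequality and dominated convergence, without concentration-compactness, compactification or subsequences. Under the same assumptions, the argument gives more: for every $\eps>0$, one compact set carries mass at least $e^{-\delta}-\eps$ under every law whose value is within $\delta$ of the infimum. The term $e^{-\delta}$ is optimal on noncompact alphabets, and the conclusions extend to Polish alphabets that are not locally compact.
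\end{abstract}

\section{Introduction}
\label{sec:intro}

The rate-distortion function measures how far a source can be compressed once some loss is tolerated. For a source $X$ with law $\mu$ and a distortion $\rho$, it is
\[
R(D)=\inf\{I(X;Y):\mathbb E\,\rho(X,Y)\le D\}.
\]
Under mild regularity conditions \cite{csiszar,gray}, it equals $\sup_{\beta\ge0}(m_\beta-\beta D)$, where $m_\beta$ is the infimum of
\begin{equation}
J_\beta(\nu)=-\int_\X\log\left(\int_\Y e^{-\beta\rho(x,y)}\,\nu(\D y)\right)\mu(\D x)
\label{eq:J}
\end{equation}
over the probability laws $\nu$ on the reproduction alphabet $\Y$. We are concerned with the attainment of $m_\beta$.

The classical existence theory, due to Csisz\'ar \cite{csiszar}, rests on compactness. Harrison and Kontoyiannis \cite[Theorem~8]{hk} obtained optimal reproduction laws at a fixed distortion level for continuous distortions, under a relative compactness condition on unions of distortion balls. Zou, Fan, Gao and Wang \cite{zou} treated lower semi-continuous distortions on locally compact Polish alphabets, in a bounded regime and in a coercive regime. Their main result is the coercive one \cite[Theorem~4]{zou}, which gives both a minimizer and the tightness of every minimizing sequence.

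Their proof extends the trichotomy of Lions \cite{lions} to metric spaces and excludes vanishing and dichotomy. It then localizes the concentration centers by a diagonal extraction, and passes from subsequences to the whole sequence by contradiction. They also note that existence alone follows quickly from a one-point compactification \cite[Remark~4]{zou}. That route is the shortest earlier one we know. It appears in quantization theory \cite{saldi}, and it parallels the use of sub-probability measures by Kiefer and Wolfowitz \cite{kw} for mixture likelihoods, of which $-J_\beta$ is a population version \cite{yang}.

Here we prove the full coercive theorem by a single comparison. Given a law $\nu$, we delete its part outside a large ball $K$ and add a \emph{fixed} measure of small mass and finite cost. The added measure makes up for almost everything that the deleted part contributed to \eqref{eq:J}, whatever $\nu$ is. Renormalizing then shows that
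\[
\nu(K)\ge e^{m_\beta-J_\beta(\nu)}-\eps ,
\]
and tightness can be read off. Table~\ref{tab:compare} compares this argument with the other two.

The ingredients have precedents. Moving distant mass to improve $J_\beta$ is the idea of the dichotomy step in \cite{zou}, where the mass goes to the remainder of the same law. Comparison with a mixture containing a fixed law is the device of Pfanzagl \cite{pfanzagl}, and controlling a log-likelihood ratio outside a large ball goes back to Wald \cite{wald}. Chen \cite{chen} surveys both, along with the familiar renormalization of sub-probability measures. Our contribution is to combine these into an estimate valid for each individual law.

\begin{table*}[t]
\centering
\caption{What each proof of tightness uses. All three obtain a minimizer from Prokhorov's theorem, the Portmanteau theorem and Fatou's lemma.}
\label{tab:compare}
\small
\begin{tabular}{lcccc}
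\toprule
\textbf{Argument} & \textbf{Trichotomy} & \textbf{Enlarged alphabet} & \textbf{Weak limits} & \textbf{Subsequences}\\
\midrule
Concentration-compactness \cite[Appendices C, D]{zou} & yes & no & no & yes\\
Compactification, completed as in Remark~\ref{rem:compactification} & no & yes & yes & yes\\
This paper, Theorem~\ref{thm:coercive} & no & no & no & no\\
\bottomrule
\end{tabular}
\end{table*}

Section~\ref{sec:setting} fixes the notation and recalls the direct method. Section~\ref{sec:main} treats the bounded regime briefly, so that both existence theorems of \cite{zou} are covered, and then proves the coercive theorem in full. Section~\ref{sec:discussion} describes the limits of the method. The proof of the coercive theorem does not use the appendices.

\section{The Problem Setting}
\label{sec:setting}

The following assumption is in force throughout.

\begin{assumption}
$(\X,\mu)$ is a probability space, $\Y$ is a Polish space, $\rho:\X\times\Y\to[0,\infty]$ is jointly measurable, and $\beta>0$.
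\end{assumption}

We write $\pc(\Y)$ for the Borel probability laws on $\Y$, and $\nu|_A$ for the unnormalized restriction of $\nu$ to $A$. For every finite Borel measure $\lambda\ne0$ on $\Y$, put
\begin{align*}
\Phi_\lambda(x)&:=\int_\Y e^{-\beta\rho(x,y)}\,\lambda(\D y),\\
J_\beta(\lambda)&:=-\int_\X\log\Phi_\lambda\,\D\mu,
\end{align*}
with $e^{-\infty}=0$ and $\log0=-\infty$. Since $0\le\Phi_\lambda\le\lambda(\Y)$, the value $J_\beta(\lambda)$ is well defined in $(-\infty,\infty]$. Let $m_\beta:=\inf_{\pc(\Y)}J_\beta\ge0$. Testing this infimum with $\lambda/\lambda(\Y)$ gives
\begin{equation}
J_\beta(\lambda)\ge m_\beta-\log\lambda(\Y).
\label{eq:scale}
\end{equation}

A sequence $(\nu_n)$ in $\pc(\Y)$ is \emph{minimizing} if $J_\beta(\nu_n)\to m_\beta$. It is \emph{tight} if for each $\eps>0$ some compact $K$ satisfies $\inf_n\nu_n(K)\ge1-\eps$. We use two textbook facts about the weak topology of $\pc(\Y)$, which is metrizable \cite[Chapter~8]{bogachev}:
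\begin{itemize}
\item \textbf{Prokhorov's theorem.} A tight sequence has a weakly convergent subsequence.
\item \textbf{Portmanteau theorem.} If $\nu_n\rightharpoonup\nu$ and $f$ is bounded and upper semi-continuous, then $\limsup_n\int f\,\D\nu_n\le\int f\,\D\nu$.
\end{itemize}
They reduce existence to tightness by the usual direct method, as in \cite{zou}.

\begin{lemma}[Direct method]
\label{lem:direct}
Let $\rho(x,\cdot)$ be lower semi-continuous for $\mu$-a.e.\ $x$. Then each weak cluster point of a minimizing sequence minimizes $J_\beta$. In particular, $m_\beta$ is attained if some minimizing sequence is tight.
\end{lemma}

\begin{proof}
Let $\nu_n\rightharpoonup\nu$ along a subsequence. The Portmanteau theorem for $f=e^{-\beta\rho(x,\cdot)}$ gives $\limsup_n\Phi_{\nu_n}\le\Phi_\nu$ a.e. Fatou's lemma for the nonnegative functions $-\log\Phi_{\nu_n}$ then gives $J_\beta(\nu)\le m_\beta$. The last claim follows from Prokhorov's theorem.
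\end{proof}

\section{Main Results}
\label{sec:main}

The two subsections below are independent of each other.

\subsection{Bounded distortions}

Write $y_n\to\infty$ if $y_n$ eventually stays outside each compact subset of $\Y$.

\begin{theorem}
\label{thm:bounded}
Let $\Y$ be locally compact and noncompact, and let $y_0\in\Y$. Suppose that, for $\mu$-a.e.\ $x$, the function $\rho(x,\cdot)$ is lower semi-continuous and
\begin{equation}
\liminf_{n}\rho(x,y_n)\ge\rho(x,y_0)\quad\text{whenever }y_n\to\infty.
\label{eq:dominance}
\end{equation}
Then $m_\beta$ is attained in $\pc(\Y)$.
\end{theorem}

\begin{proof}[Proof sketch]
Gluing the point at infinity to $y_0$ makes $\Y$ itself compact. It preserves the Borel sets and, by \eqref{eq:dominance}, lower semi-continuity. Thus Lemma~\ref{lem:direct} applies. Appendix~\ref{app:bounded} has the complete proof.
\end{proof}

\begin{remark}
In \cite[Theorem~2]{zou}, $\rho$ is bounded and has a lower semi-continuous extension $\rho^*$ to the one-point compactification with $\rho^*(x,\infty)\ge\rho(x,y_0)$ a.e. This implies \eqref{eq:dominance}, so that theorem follows; its case $\beta=0$ is trivial since $J_0\equiv0$. The map $\infty\mapsto y_0$ comes from \cite{zou}. We merely apply it to the space instead of to a relaxed minimizer.
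\end{remark}

\subsection{Coercive distortions}

Coercivity has the same meaning here as in \cite[Definition~2]{zou}.

\begin{definition}
\label{def:coercive}
The distortion $\rho$ is \emph{coercive} if, for $\mu$-a.e.\ $x$, all the sets $\{y:\rho(x,y)\le L\}$ with $L<\infty$ are compact.
\end{definition}

Compact sets are closed, so a coercive distortion satisfies the hypothesis of Lemma~\ref{lem:direct}. The next statement contains \cite[Theorem~4]{zou} and adds the estimate \eqref{eq:tail}.

\begin{theorem}
\label{thm:coercive}
Let $\Y$ carry a compatible Heine--Borel metric, that is, one whose closed balls are compact. Suppose that $\rho$ is coercive and $m_\beta<\infty$. Then for every $\eps>0$ there is a compact $K\subset\Y$ with
\begin{equation}
\nu(K)\ge e^{m_\beta-J_\beta(\nu)}-2\eps\qquad\text{for all }\nu\in\pc(\Y).
\label{eq:tail}
\end{equation}
Hence all minimizing sequences are tight, all their weak cluster points are minimizers, and $m_\beta$ is attained in $\pc(\Y)$.
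\end{theorem}

\begin{proof}
Multiply a law with finite $J_\beta$ by $\eps$ to obtain a measure $\sigma$ of mass $\eps$ with $\log\Phi_\sigma\in L^1(\mu)$. For Borel $A\subset\Y$, set
\begin{equation}
\Delta(A):=\sup_{\eta\in\pc(\Y)}\int_\X\log\left(1+\frac{\Phi_{\eta|_A}}{\Phi_\sigma}\right)\D\mu .
\label{eq:Delta}
\end{equation}
Every integrand here lies between $0$ and the integrable function $\log(1+\eps)-\log\Phi_\sigma$.

\smallskip\noindent
\textbf{Step 1: Replace the tail by $\sigma$.}
Let $K$ be Borel, let $\nu\in\pc(\Y)$, and put $\lambda:=\nu|_K+\sigma$. We may assume $J_\beta(\nu)<\infty$, since otherwise \eqref{eq:tail} is trivial. As $\Phi_\lambda$ dominates both $\Phi_{\nu|_K}$ and $\Phi_\sigma$, we have a.e.
\begin{equation}
\Phi_\nu=\Phi_{\nu|_K}+\Phi_{\nu|_{K^c}}\le\Phi_\lambda\left(1+\frac{\Phi_{\nu|_{K^c}}}{\Phi_\sigma}\right).
\label{eq:key}
\end{equation}
Take logarithms, integrate, and apply \eqref{eq:scale} to $\lambda$:
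\begin{equation}
m_\beta-J_\beta(\nu)\le\log\bigl(\nu(K)+\eps\bigr)+\Delta(K^c).
\label{eq:compare}
\end{equation}
If $\Delta(K^c)\le\eps$, this gives $\nu(K)+\eps\ge(1-\eps)e^{m_\beta-J_\beta(\nu)}$. That implies \eqref{eq:tail}, because $e^{m_\beta-J_\beta(\nu)}\le1$.

\smallskip\noindent
\textbf{Step 2: Choose $K$.}
Let $K_j$ be the closed ball of radius $j$ about a fixed point, and let $\eta_j$ attain the supremum $\Delta(K_j^c)$ to within $1/j$. For a.e.\ $x$ and every $L$, the compact set $\{\rho(x,\cdot)\le L\}$ lies in $K_j$ for all large $j$, and then
\[
\Phi_{\eta_j|_{K_j^c}}(x)\le e^{-\beta L}.
\]
So these functions tend to $0$ a.e., and dominated convergence gives $\Delta(K_j^c)\to0$. Thus \eqref{eq:tail} holds with $K=K_j$ for large $j$.

\smallskip
If $(\nu_n)$ is minimizing, \eqref{eq:tail} gives $\nu_n(K)\ge1-3\eps$ for all but finitely many $n$. A larger closed ball does so for all $n$. Hence $(\nu_n)$ is tight, and Lemma~\ref{lem:direct} gives the remaining claims.
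\end{proof}

\begin{remark}
\label{rem:compactification}
Although \cite{zou} proposes compactification only for existence, that route can be continued to a fairly short proof of tightness. One sets $\rho(x,\infty)=\infty$, verifies semi-continuity on the enlarged alphabet, and extracts a weak limit there from an arbitrary subsequence. Semi-continuity of the extended functional and \eqref{eq:scale} exclude an atom at $\infty$. One then transfers the convergence back to $\Y$ and recovers tightness from the converse of Prokhorov's theorem. The proof above shares only \eqref{eq:scale} and the direct method with this route. All the other steps are replaced by \eqref{eq:key} and dominated convergence.
\end{remark}

The estimate determines exactly how much mass a nearly optimal law can send to infinity.

\begin{corollary}[Sharpness]
\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:coercive}, if $\Y$ is noncompact, then for every $\delta\ge0$,
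\[
\sup_{K\text{ compact}}\ \inf_{\substack{\nu\in\pc(\Y)\\ J_\beta(\nu)\le m_\beta+\delta}}\nu(K)=e^{-\delta}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:tail}. Given a compact $K$, take $y\notin K$ and a minimizer $\nu^*$, and put $\nu:=e^{-\delta}\nu^*+(1-e^{-\delta})\delta_y$, where $\delta_y$ is the point mass at $y$. Then $\Phi_\nu\ge e^{-\delta}\Phi_{\nu^*}$, so $J_\beta(\nu)\le m_\beta+\delta$, while $\nu(K)\le e^{-\delta}$.
\end{proof}

The Heine--Borel metric served only to supply convenient compact sets, and it can be dispensed with.

\begin{theorem}
\label{thm:polish}
Suppose that $\rho$ is coercive and $m_\beta<\infty$. Then the conclusions of Theorem~\ref{thm:coercive} hold on every Polish space $\Y$, and that of Corollary~\ref{cor:sharp} holds on every noncompact one.
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:polish}.
\end{proof}

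\begin{example}[An alphabet that is not locally compact]
Let $\X=\Y=\ell^2$ and $\rho(x,y)=\sum_{i\ge1}i^2(x_i-y_i)^2$, and suppose that $\mathbb E\,\rho(X,0)<\infty$. The sublevel sets are translates of compact ellipsoids, and the point mass at $0$ gives $m_\beta\le\beta\,\mathbb E\,\rho(X,0)$. Hence Theorem~\ref{thm:polish} applies.
\end{example}

This is consistent with the nonattainment example on $\ell^2$ in \cite[Example~2]{zou}. The distortion there grows with the norm, but it is at most $1$ on the whole unit sphere. It is therefore not coercive in the sense of Definition~\ref{def:coercive}.

\section{Discussion and Future Work}
\label{sec:discussion}

For a coercive distortion with $m_\beta<\infty$, mass placed far away contributes almost nothing to $\Phi_\nu$, and \eqref{eq:scale} charges a logarithmic price for it. The fixed measure $\sigma$ makes this precise uniformly in $\nu$, because it supplies one integrable bound for all the errors.

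The method has two limits. First, the size of $K$ comes from dominated convergence, so an explicit radius requires an estimate of \eqref{eq:Delta} for the source at hand. Second, the normalization of $\nu|_K+\sigma$ must be an admissible output law. This can fail under additional constraints, and we do not address the causal problem raised in \cite{zou}.

\appendices

\section{Proof of Theorem~\ref{thm:bounded}}
\label{app:bounded}

The one-point compactification $\Y^*=\Y\cup\{\infty\}$ of a locally compact Polish space is metrizable. Let $d$ be a compatible metric on it, put $w(y):=d(y,\{y_0,\infty\})$, and define
\[
d'(y,z):=\min\{d(y,z),\,w(y)+w(z)\},\qquad y,z\in\Y.
\]
The function $w$ is nonnegative and $1$-Lipschitz, and its only zero in $\Y$ is $y_0$. Hence $d'$ is a metric. The map $T:(\Y^*,d)\to(\Y,d')$ that fixes $\Y$ and sends $\infty$ to $y_0$ is $1$-Lipschitz and onto, so $(\Y,d')$ is compact.

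The Borel sets are unchanged. Indeed, every $d'$-closed set is closed in $\Y$, since $d'\le d$. Conversely, every closed subset of $\Y$ is a countable union of compact sets, and these are $d'$-compact. Thus $\pc(\Y)$ and $J_\beta$ are unchanged as well.

Fix $x$ for which the hypotheses hold, and let $d'(y_n,y)\to0$. Pass to a subsequence along which $\rho(x,y_n)$ tends to its lower limit and $y_n\to z$ in $\Y^*$. Then $T(z)=y$, so either $z=y$, or $z=\infty$ and $y=y_0$. Lower semi-continuity in the first case, and \eqref{eq:dominance} in the second, give $\liminf_n\rho(x,y_n)\ge\rho(x,y)$.

Thus $\rho(x,\cdot)$ is lower semi-continuous on the compact space $(\Y,d')$. Every sequence of laws on this space is tight, and Lemma~\ref{lem:direct} supplies a minimizer. \hfill$\square$

\section{Proof of Theorem~\ref{thm:polish}}
\label{app:polish}

Define $\sigma$ and $\Delta$ as in the proof of Theorem~\ref{thm:coercive}. Step~1 used no topology, so for \eqref{eq:tail} it suffices to find a compact $K$ with $\Delta(K^c)\le\eps$. We follow Ulam's proof that a single law on a Polish space is tight \cite[Chapter~7]{bogachev}, with $\Delta$ in place of the law. The set function $\Delta$ is monotone. It is also countably subadditive, because $\log(1+\sum_i a_i)\le\sum_i\log(1+a_i)$ for $a_i\ge0$.

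Fix a complete compatible metric and a dense sequence in $\Y$. Let $U_{i,j}$ be the union of the open balls of radius $1/i$ about the first $j$ points. For fixed $i$, each compact set lies in $U_{i,j}$ for all large $j$. This is the only property of the balls used in Step~2 to prove $\Delta(K_j^c)\to0$. We may therefore choose $j_i$ with $\Delta(U_{i,j_i}^c)\le2^{-i}\eps$. The set
\[
K:=\bigcap_{i\ge1}\overline{U_{i,j_i}}
\]
is closed and totally bounded, hence compact, and
\[
\Delta(K^c)\le\sum_{i\ge1}\Delta(U_{i,j_i}^c)\le\eps .
\]
This proves \eqref{eq:tail}.

For a minimizing sequence we again have $\nu_n(K)\ge1-3\eps$ for all but finitely many $n$. Each exceptional law is tight by Ulam's theorem, so adjoining finitely many compact sets to $K$ gives the bound for all $n$. Lemma~\ref{lem:direct} and the proof of Corollary~\ref{cor:sharp} now apply without change. \hfill$\square$

\end{document}
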